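# The Proportional Scheduler can have super-polynomial delay at every load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proportional Scheduler is a maximum stable policy for multi-hop switch networks. Because it is close to the Store-Forward allocation, its delay has been expected to scale better with network size than that of BackPressure. We show that, in the worst case, the opposite holds.

Let $N$ be the number of queues multiplied by the largest number of packets that a queue can serve in one slot. For every $\rho\in(0,1)$ we construct arbitrarily large slotted networks, with Poisson arrivals, fixed routes and load at most $\rho$, in which the mean packet delay under the Proportional Scheduler is at least $N^{c\log N}$. Here $c>0$ depends only on $\rho$. BackPressure holds $O(N^3/(1-\rho))$ packets on average in the same networks. The construction also gives routes whose delay exceeds the Store-Forward formula by any fixed power of $N$. The schedule sets are built for the purpose and are not those of interference graphs.

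## I. Introduction

In a switch network, only certain combinations of queues can be served together. A scheduling policy is maximum stable if it stabilizes every arrival rate inside the capacity region. Among such policies, one would like to use those whose delay grows slowly with the network.

The BackPressure policy of Tassiulas and Ephremides [12] is maximum stable, and its quadratic Lyapunov function gives a queue size bound that is polynomial in the size of the network. However, it needs per-route information, and its backlog can grow quadratically along a route [6]. The Proportional Scheduler [14] needs only queue lengths. Bramson, D'Auria and Walton [4] proved that it is maximum stable, building on Massoulié [8]. MaxWeight uses the same information but can be unstable in multi-hop networks [5].

Walton [15] proposed to estimate the delay of the Proportional Scheduler from the Store-Forward allocation of Bonald and Proutière [3]. He calculated the route delay of a Store-Forward network and found that it depends only on the loads of the resources along the route. This supported the view that the Proportional Scheduler avoids the poor scaling of BackPressure. Single-hop results point the same way. Proportional fairness has product-form behaviour in heavy traffic under suitable assumptions [7], [13], [16], and an emulation of Store-Forward has optimal heavy-traffic scaling in input-queued switches [11].

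These results do not bound the delay of the Proportional Scheduler in a growing multi-hop network at fixed load. We prove that no bound polynomial in the network size exists, however light the load.

Super-polynomial lower bounds are known in other settings. Andrews et al. [1] obtained exponential queues for stable protocols by joining gadgets in series, an idea that we borrow. There, an adversary times the arrivals. Shah, Tse and Tsitsiklis [10] showed, under complexity assumptions, that computationally efficient policies cannot always have small queues. Our bound is unconditional, and the arrivals are independent Poisson processes.

*Outline of Results*

Theorem 1 and Corollary 1 give the lower bound. They cover both published definitions of the Proportional Scheduler. Proposition 1 records polynomial upper bounds for BackPressure and for the single-hop Proportional Scheduler.

The lower bound comes from the following effect. Consider a chain of $H$ queues sharing a resource. The resource can raise the service rate of the whole chain cheaply, or raise the rates of individual queues at greater cost. When packets arrive in sharp bursts, the scheduler spends the resource on the few queues that hold the bursts. The throughput of the chain then stays below its arrival rate, and of order $\sqrt H$ bursts accumulate (Lemma 6). This backlog starves a neighbouring queue, which later releases a burst of its own on a time scale of order $\sqrt H$ times longer (Proposition 2).

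Repeating this $n$ times increases the size of the network by only a constant factor per repetition. The first bursts are timed by a clock, which is itself a switch network run by the Proportional Scheduler (Lemma 7).

## II. Queueing Network Notation

Let $\mathcal J$ be a set of $J$ queues. The set of schedules $\mathcal S\subset\mathbb Z_+^{\mathcal J}$ is finite, contains the unit vectors and is closed under decreasing coordinates. Its convex hull is
$$\langle\mathcal S\rangle=\Big\{s\ge0:\ \sum_jA_{lj}s_j\le1,\ l\in\mathcal L\Big\},$$
where $\mathcal L$ indexes the facets other than the coordinate hyperplanes. Let $\sigma_{\max}$ be the largest entry of a schedule. The *size* of the network is $N=J\sigma_{\max}$.

A route $r$ is a sequence of distinct queues. Throughout, each queue lies on exactly one route, so the order of service within a queue does not affect queue sizes. In each slot, route $r$ receives an independent Poisson *batch* of mean $a_r$. We put $a_j=a_r$ for $j\in r$ and $a_l=\sum_jA_{lj}a_j$. The network has *load at most $\rho$* if $(a_j)\in\rho\langle\mathcal S\rangle$.

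In slot $t$ the policy sees $Q(t)$ and chooses a schedule $s$. It moves $\min(s_j,Q_j(t))$ packets from each queue $j$ to the next queue on their route, or out of the network. Adding the new batches gives $Q(t+1)$. We start from $Q(0)=0$, write $|\cdot|$ for the $\ell^1$ norm, and define
$$\bar Q=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E|Q(t)|,\qquad 
\bar D_r=\frac1{a_r}\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\sum_{j\in r}\mathbb EQ_j(t).$$
For a positive recurrent network these are the stationary mean queue size and, by Little's law, the stationary route delay. The mean packet delay is $\bar Q/\sum_ra_r$. Note that $\sum_ra_r\le N$.

Our schedule sets are products over groups of queues, which we call *components*. We specify a component by a list of vectors called *modes*. Its schedules are the non-negative integer vectors dominated by a mode.

## III. The Schedulers and their Delay

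### A. The Proportional Scheduler

The *plain* Proportional Scheduler [15] finds a maximizer $\sigma$ of $\sum_jQ_j\log\sigma_j$ over $\langle\mathcal S\rangle$, and draws a random schedule with mean $\sigma$. The *truncated* version [4], [14] does the same with $\{s\wedge Q:s\in\mathcal S\}$ in place of $\mathcal S$. We write $\hat s=s$ in the first case and $\hat s=s\wedge Q$ in the second. Any rule for drawing the schedule is allowed. The optimization separates over components.

**Lemma 1.** *Let $y_j=Q_j/\sigma_j$ if $Q_j>0$, and $y_j=0$ otherwise. In each component the following hold.*

*(a) Almost surely, the schedule drawn agrees on the non-empty queues with $\hat s$, for some mode $s$ that maximizes $y\cdot\hat s$. We say that this mode is used.*

*(b) Let $s^\circ$ be a mode that is positive on the non-empty queues. Define the gain of a mode $s$ over $s^\circ$ as*
$$\sum_{j:Q_j>0}Q_j\big(\hat s_j/\hat s^\circ_j-1\big).$$
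*If no mode has positive gain, then the mode used has gain zero.*

*Proof.* A feasible $\sigma$ is optimal exactly when $y\cdot\hat s\le y\cdot\sigma$ for all $s$. The schedule drawn has mean $\sigma$, so it attains equality almost surely. Any mode dominating it also attains equality, which gives (a). In (b), $\hat s^\circ$ satisfies the optimality condition. By strict concavity it equals $\sigma$ on the non-empty queues, and (a) applies. ∎

### B. BackPressure and Store-Forward

Let $j_+$ be the queue after $j$, with $Q_{j_+}=0$ at the end of a route. BackPressure maximizes $\sum_js_j(Q_j-Q_{j_+})^+$ and serves only queues of positive weight. The next bounds follow from the standard quadratic Lyapunov arguments of [12] and [2]. A proof is in the Appendix.

**Proposition 1.** *At load at most $\rho<1$, BackPressure has $\bar Q\le2N^3/(1-\rho)$. If every route has one hop, then either version of the Proportional Scheduler has $\bar Q\le14N^2/(1-\rho)^2$.*

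The Store-Forward delay of route $r$, calculated in [15, Theorem 2], is
$$D_r^{SF}=\sum_{j\in r}\sum_{l\in\mathcal L}\frac{A_{lj}}{1-a_l}.$$
Each term is at most $1/(1-\rho)$, because the unit vectors are schedules.

### C. Delay

**Theorem 1.** *For every $\rho\in(0,1)$ there is a constant $C$ with the following property. Fix either version of the Proportional Scheduler and integers $n\ge C$, $K\ge2$. There is a network with Poisson arrivals, load at most $\rho$ and size $2^n\le N\le(2^nK)^C$ in which*

*(i) $\bar Q\ge K^n$;*

*(ii) some route has $\bar D_r\ge K^n\max\{1,D_r^{SF}/c_K\}$, where $c_K\ge1$ depends only on $K$ and $\rho$.*

**Corollary 1.** *Fix $\rho\in(0,1)$ and either version of the scheduler. There are $c>0$ and networks with load at most $\rho$ and $N\to\infty$ whose mean packet delay is at least $N^{c\log N}$. For every $b>0$ there are also networks with load at most $\rho$ and $N\to\infty$ in which some route has $\bar D_r\ge N^b\max\{1,D_r^{SF}\}$.*

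*Proof.* For the first claim take $K=2^n$. Then $N\le4^{Cn}$, and the mean delay is at least $2^{n^2}/N$. For the second, fix $K>2^{Cb}$ and let $n\to\infty$. ∎

**Remark 1.** The truncated scheduler is positive recurrent by [4, Theorem 1], so for it these are statements about equilibrium. They do not address the heavy-traffic conjecture in [15], where the network is fixed and the load tends to one.

## IV. The Amplifier Network

### A. Constants

Put $\nu=2^nK$. From now on, $C$ denotes constants that depend only on $\rho$, and a quantity is *polynomial* if it is at most $\nu^C$. Set
$$\lambda=\tfrac1{100},\quad g=10^5,\quad\delta=\tfrac1{100g},\quad\alpha=10^{-6}\delta\rho^2,\quad\theta=\tfrac\alpha{24},\quad\omega=\tfrac{\alpha^2}{16},\quad\bar h=\sqrt{\lambda/\alpha}.$$
Then fix integers $1/\gamma$, $\ell$, $U$ and $R$, in this order, with
$$1/\gamma\ge\frac{8\bar h}{\theta\omega},\qquad\ell\ge\frac{10g}\theta,\qquad U\ge\ell+\frac{24}\gamma,\qquad R\ge10^6U(\ell+1/\gamma).$$
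Let $H$ be a sufficiently large constant multiple of $K^2$, and let $\eta=H^{-2}$. Lemma 2 will fix a grid size $\Delta=H^{-C}$ and a threshold $\mu=\Delta^{-2}\ge H^2$.

Rates are scaled by an integer $\beta$, a multiple of $1/\Delta$, which is chosen in Section V-E. The number of queues will not depend on $\beta$.

### B. Gates and Chains

Take a rooted tree in which every internal node has $g$ children. The leaves have level $0$ and the root has level $n$. Put $\beta_k=R^{n-k}\beta$.

Each node of level $k$ has a route with arrival rate $2\beta_k$. The first queue of this route is its *gate*. Except at the root, the gate is followed by a *chain* of $H$ queues. The gates of level $0$ are called *sources*.

For each node of level $k\ge1$, its gate and the chains of its $g$ children form a component, which we call an *amplifier*. For $h\ge0$ and $u\in\mathbb R_+^H$, define
$$I(h,u)=\frac1H\sum_{x=1}^H\Big[u_x-(1+h)\log\Big(1+\frac{u_x}{1+h}\Big)\Big]+\alpha(h+h^2).$$
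A mode of the amplifier is given by $w$ and $(h^i,u^i)_{i\le g}$, with all coordinates in $\Delta\mathbb Z_+$, such that
$$I(h^i,u^i)+\lambda w/U\le\lambda\qquad(i=1,\dots,g).\tag{1}$$
It offers service $\beta_k(1+w)$ to the gate and $\beta_{k-1}(1+h^i+u^i_x)$ to queue $x$ of chain $i$.

Taking $u^i=0$ and $h^i=w=\lceil2/\rho\rceil$ shows that the load is at most $\rho$. Since $\log(1+v)\le1+v/2$, the constraint $I\le\lambda$ implies
$$h\le\bar h,\qquad\sum_x(h+u_x)\le4\bar hH.\tag{2}$$

We measure queue sizes, services and batches on a route of level $k$ by their *excess*: divide by $\beta_k$ and subtract $1$. We use the following symbols.

- A gate has excess content $z$ and excess batch $A$. We put $\zeta=(1+z)/R$.
- A chain has excess contents $q_1,\dots,q_H$ and *mass* $m=\sum_xq_x$.
- The excess service at queue $x$ of a chain is $f_x$. The excess input to the chain is $f_0$.
- The *height* of an amplifier is $\max(\zeta,m_1,\dots,m_g)$.
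- The gate of an amplifier is *shut* if $\max_im_i\ge\mu+6U\zeta$.

### C. Programs

With the constant $C_0$ of Lemma 4, define
$$E_0=\mu,\qquad E_{k+1}=RC_0\sqrt H\,E_k,\qquad T_{k+1}=\ell KT_k.$$
Since $\sqrt H/K$ is constant, there is a polynomial $T_0$, a multiple of $1/\gamma$, such that
$$E_{k+1}\le T_k\qquad(0\le k\le n).\tag{3}$$
In particular $\mu\le E_k\le T_k/R\le\theta T_k$.

Let $P=\operatorname{lcm}(1,\dots,\nu)$. We have $P\ge2^\nu$ for $\nu\ge7$ [9]. As $n\le\log_2\nu$, this exceeds any quantity of order $\nu^{Cn}$ once $n$ is large. In particular $P\ge6T_n$.

Each gate of level $k$ has a *program*, which is a $P$-periodic family of disjoint intervals of $T_k$ slots, called *cycles*. The root has $\lfloor P/(2T_n)\rfloor$ consecutive cycles starting at time $P/2$.

The other programs are defined recursively. Split each cycle of level $k\ge1$ into *blocks* $0,\dots,\ell-1$ of length $KT_{k-1}$. For $b=0,\dots,\ell-g-1$, give child $b\bmod g$ the $2K$ cycles that fill blocks $b$ and $b+1$. We call these cycles *feed $b$*.

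A gate of level $k$ *follows its program* if:

- $z\le E_k$ at every time that is not interior to a cycle;
- each cycle contains a *window* of at most $\gamma T_k$ consecutive slots, and the gate's total excess output in the rest of the cycle is at most $\theta T_k$.

### D. The Clock

All the sources lie in one further component, the *clock*. Let $F=\lceil3/\rho\rceil$, and take $n$ large enough that $\nu\ge4F$. The integers $2F,\dots,\nu$ then have least common multiple $P$.

For each modulus $r\in\{2F,\dots,\nu\}$ and each $i\in\mathbb Z_r$, the clock contains a *ring route* $(r,i)$ of arrival rate $\Gamma$. It consists of a *reservoir* followed by $G$ *taps*. If $d$ is the number of ring routes, we take
$$\kappa=\frac1{20d},\qquad G=40d\,(16F^2d+2).$$
The rate $\Gamma$ is a polynomial multiple of $20d\beta$. It is chosen so that the sources together hold at most $\Gamma/(2+2U)$ packets whenever each has $z\le3T_0$.

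These queues have one *setting* for each $t\in\mathbb Z_P$, and a *flush* setting. The services offered are as follows.

| Queue | Setting $t$ | Flush |
|---|---|---|
| Reservoir $(r,i)$ | $\Gamma/2$ if $(i-t)\bmod r\in\{1,\dots,2F-2\}$, otherwise $2F\Gamma$ | $4F\Gamma$ |
| Tap $x$ of $(r,i)$ | $(F+\kappa)\Gamma$ if $i\equiv t-x \pmod r$, otherwise $(F-\kappa)\Gamma$ | $(F-\kappa)\Gamma$ |
| Source | $\beta_0$ if $t$ is in the first $(1-\gamma)T_0$ slots of one of its cycles, otherwise $(1+U)\beta_0$ | $2(1+U)\beta_0$ |

The clock is started by a *command route* of rate $\Gamma'$. The first queue of this route forms a separate component with a one-hop *trigger* queue of arrival rate $\varepsilon\le\rho/2$. This component has two modes. One offers $F\Gamma'$ to the command route and nothing to the trigger. The other offers one packet to the trigger and nothing to the command route. A slot in which a trigger packet is served is a *blackout*.

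If the trigger holds $Q_1>0$ packets and the other queue holds $Q_2$, then under either version of the scheduler
$$\mathbb P(\text{blackout})=Q_1/(Q_1+Q_2).\tag{4}$$

The command route continues through clock queues $c_1,\dots,c_Y$, where $Y=Y_0+G+2F$. For the plain scheduler we add a last queue $c_{Y+1}$.

The clock has one *normal* mode for each setting. It also has *forced* modes $x=1,\dots,Y$. Forced mode $x$ has the flush setting if $x\le Y_0$, and setting $x-Y_0-1$ otherwise. The command queues are offered the following services.

- *Plain scheduler.* Each is offered $1.8F\Gamma'$, except that forced mode $x$ offers $2.2F\Gamma'$ to $c_x$ and $1.2F\Gamma'$ to $c_{x+1}$.
- *Truncated scheduler.* Each is offered $1.8\Gamma'$, except that forced mode $x$ offers $2YF\Gamma'$ to $c_x$.

The numbers $Y_0$ and $\Gamma'/\beta$ are polynomial and are fixed in the proof of Lemma 7.

Mixing the normal flush mode, with weight $1/2$, and the forced modes, with equal weights, shows that the clock has load at most $\rho$. The trigger component has load $\varepsilon+1/F\le\rho$.

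## V. Calculations for the Amplifier Network

Call a slot *good* if every route of the tree has excess batch $A\in[1/2,2]$, and every ring or command batch is within a factor $1\pm\kappa/(4F)$ of its mean.

Every mode offers at least $\beta_k$ to each queue on a route of level $k$. So after $H+1$ good slots all excesses are non-negative, and they remain so while slots are good. In Sections V-A to V-D we assume good slots and non-negative excesses. The arguments there are deterministic.

Under these assumptions, a gate of level $k$ that follows its program satisfies, in each cycle,
$$\text{total output}\le3T_k,\qquad\text{output in the window}\ge T_k/3.\tag{5}$$

### A. Service in an Amplifier

**Lemma 2.** *If $\Delta=H^{-C}$ with $C$ a large enough integer, the following hold for each amplifier in each slot.*

*(a) For each chain with $m\ge\mu$ there are $p\ge2$ and $h\in[0,\bar h]$ such that*
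$$\big|f_x-\min(q_x,\,h+q_x/p)\big|\le\eta\quad(1\le x\le H),\qquad20m\le Hp\le300\max(m,\zeta).$$
*If the gate is shut, then $Hp\le300m$.*

*(b) For such a chain put $\Lambda=H^{-1}\sum_x\log(1+q_x/p)$. If $\Lambda\le\alpha/2$, then $h=0$. If $\Lambda\ge50\alpha$, then $h\ge4$.*

*(c) The gate's excess service is at most $\eta$ if it is shut, and at least $U/3$ if $\zeta\ge\mu+6\sum_im_i$.*

The proof is in the Appendix. Part (b) says that the scheduler raises the rate of the whole chain only when the mass is spread out.

Part (a) lets us compare a chain with a linear system. Let $S$ be the shift on $\mathbb R^H$, with $Se_x=e_{x+1}$ and $Se_H=0$. Define
$$\Pi(s,t)=\prod_{\tau=s}^{t-1}\Big[\big(1-p_\tau^{-1}\big)\mathrm{Id}+p_\tau^{-1}S\Big],\qquad v(s,t)=\sum_{\tau=s}^{t-1}p_\tau^{-1}.$$
Then $\Pi(s,t)=\mathbb E\,S^\Xi$, where $\Xi$ is an auxiliary sum of independent Bernoulli variables with parameters $1/p_\tau$. It has mean $v=v(s,t)$ and variance in $[v/2,v]$. We use three standard facts about such sums: the law of $\Xi$ is unimodal, and
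$$\max_i\mathbb P(\Xi=i)\le\frac C{\sqrt{1+v}},\qquad\mathbb P(\Xi<H)\le e^{-v/8}\ \text{ if }v\ge2H.\tag{6}$$

**Lemma 3.** *(a) If a chain has $m\ge\mu$ in slots $s,\dots,t-1$, then, coordinatewise,*
$$q(t)\le\Pi(s,t)q(s)+\sum_{\tau=s}^{t-1}f_0(\tau)\,\Pi(\tau+1,t)e_1+\big(2\bar h+2\eta(t-s)\big)\mathbf 1.\tag{7}$$

*(b) Let a route have contents $Q_0,Q_1,\dots$ and batch $A$. Suppose each queue $x\ge1$ serves at least $\min(Q_x,c)$ in slot $t$. Then $X=\max_{x\ge0}(Q_0+\dots+Q_x-cx)$ satisfies*
$$X(t+1)\le\max\{Q_0(t+1),\,X(t)+A-c\}.$$
*The same holds in excess variables.*

*Proof.* (a) For $x\ge2$, Lemma 2(a) gives
$$q_x(\tau+1)\le\max\{(1-1/p)q_x,\,h\}+q_{x-1}/p+2\eta.$$
Also $q_1(\tau+1)\le(1-1/p)q_1+f_0+\eta$. The right side of (7) is at least $2\bar h$, and $(1-1/p)2\bar h\ge h$. So (7) follows by induction.

(b) For $x\ge1$, the partial sum $W_x=Q_0+\dots+Q_x$ becomes at most $A+\max(W_{x-1},W_x-c)$. Subtract $cx$ and maximize. ∎

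### B. Emptying a Chain

**Lemma 4.** *There is a constant $C_0$ with the following property. Let $B\ge\mu$ and $M\ge M_*:=C_0B\sqrt H$. Consider an interval starting at $t_0$ in which the gate feeding a chain has $z\le B$. Suppose that, in each of its slots, the gate of the chain's own amplifier is shut or has $\zeta\le M$.*

*If $m(t_0)\le M/2$, then $m\le M$ throughout the interval, and $m\le\delta M$ from time $t_0+700M$ to its end.*

*Proof.* Put $\bar p=300M/H$. Let $m^\circ(t)=M/2$ for $t<t_0+600M$, and $m^\circ(t)=0$ afterwards. We first show that, provided $m\le M$ up to time $t$,
$$m(t)\ge m^\circ(t)+\delta M/2\quad\Longrightarrow\quad h\ge4\text{ in slot }t.\tag{8}$$

Let $s$ be the least time with $s\ge\max(t_0,t-\lceil600M\rceil)$ and $m\ge\mu$ on $[s,t]$. On this interval $p\le\bar p$. We bound the terms of (7).

The first term has norm at most $M/2$ if $s=t_0$. If $t-s\ge600M$, then $v(s,t)\ge2H$ and its norm is at most $e^{-H/4}M$. If neither holds, then $m(s-1)<\mu$, and its norm is at most $\mu+B$ because $f_0\le B$.

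For the second term, write $\pi_\tau=\Pi(\tau+1,t)e_1$. We have $f_0(\tau)=A(\tau)+z(\tau)-z(\tau+1)$, where $A$ and $z$ refer to the feeding gate. The identity $\pi_\tau/p_\tau=\Pi(\tau+1,t)\mathbf 1-\Pi(\tau,t)\mathbf 1$ telescopes to give
$$\sum_\tau A(\tau)\pi_\tau\le2\bar p\,\mathbf 1.$$

Next, $\pi_\tau-\pi_{\tau-1}=(\mathrm{Id}-S)\pi_\tau/p_\tau$. By unimodality, $|(\mathrm{Id}-S)\pi_\tau|$ is at most twice the largest entry of $\pi_\tau$. Summation by parts and (6) therefore give
$$\Big|\sum_\tau\big(z(\tau)-z(\tau+1)\big)\pi_\tau\Big|\le CB\Big(1+\int_0^{2H}\frac{dv}{\sqrt{1+v}}+\int_{2H}^\infty e^{-v/8}dv\Big)\le CB\sqrt H.$$

Finally, $2\bar h\le\bar p$ and $2\eta(t-s)H\le1202M/H$. For $C_0$ and $H$ large, these bounds yield
$$\sum_x\big(q_x(t)-3\bar p\big)^+\le m^\circ(t)+\delta M/4.$$
Under the hypothesis of (8), it follows that $\sum_x\min(q_x,3\bar p)\ge\delta M/4$. Since $\log(1+u)\ge u/3$ on $[0,3]$,
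$$\Lambda\ge\frac{\delta M}{12H\bar p}=\frac\delta{3600}\ge50\alpha.$$
Lemma 2(b) now gives (8).

If $h\ge4$ in slots $s,\dots,t-1$, then Lemma 3(b) with $c=3$ gives
$$m(t)\le\big(m(s)-(t-s)\big)^++B+3H.\tag{9}$$
The mass rises by at most $B$ in a slot. By induction, (8) and (9) keep it below $M/2+\delta M/2+2B+3H\le M$. After time $t_0+600M$, they bring it below $\delta M/2$ within $M+2$ slots. They then keep it below $\delta M/2+2B+3H\le\delta M$. ∎

**Lemma 5.** *Let $B\ge\mu$ and $M\ge M_*$. Each conclusion below holds for as long as its hypotheses do.*

*(a) Suppose the gate feeding a chain has $z\le B$, the gate of the chain's amplifier is shut, and $m(t_0)\le M/2$. Then $m\le M_*$ from time $t_0+1400M$.*

*(b) Suppose all $g$ gates feeding an amplifier have $z\le B$, and its height at $t_0$ is at most $M/2$. Then its height is at most $M_*$ from time $t_0+1500M+4z(t_0)/U$, where $z$ now refers to the amplifier's own gate.*

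*Proof.* For (a), apply Lemma 4 repeatedly, replacing $M$ by $\max(M/2,M_*)$ each time.

For (b), $\zeta$ grows by at most $2/R$ per slot, so $\zeta\le M$ during a waiting period of $\lceil700M\rceil$ slots. After that, Lemma 4 gives $m_i\le\delta M$ for all $i$, as long as $\zeta\le M$. We have $M/8\ge\mu+6g\delta M$. So by Lemma 2(c), $z$ falls by at least $U/4$ in each later slot with $\zeta\ge M/8$.

Hence the height never exceeds $M$. It is at most $M/4$ after the waiting period and some further slots in which $z$ falls. Repeat with $\max(M/2,M_*)$ until the parameter reaches $M_*$.

The waiting periods total at most $1401M$ slots. The other slots number at most $4(z(t_0)+2802M)/U$. ∎

### C. Filling a Chain

**Lemma 6.** *Suppose the gate feeding a chain follows its program through $2K$ consecutive cycles of length $T$, and $m\le\theta T$ at their start. At any time in these cycles when $j\ge1$ windows have been completed, $m\ge jT/6$.*

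*Proof.* Let $t_1$ be the end of the first window. At the start of that window $m\le2\theta T$. By (2), some queue $x_0\le\omega H$ has total excess service at most $8\bar h\gamma T/\omega\le\theta T$ during the window.

So at time $t_1$ the mass beyond $x_0$ is at most $3\theta T$. By (5), the mass in the first $x_0$ queues lies between $T/3-\theta T$ and $4T$. The workload
$$V=\sum_x(H-x+1)q_x$$
therefore satisfies $V(t_1)\ge0.3HT$.

We prove by induction on $t\ge t_1$ that $m(t)\ge jT/6$ and that $h=0$ in slot $t$. Note that $t-t_1\le2jT$.

The workload changes by $Hf_0-\sum_{x\ge1}f_x$ in each slot. In the slots from $t_1$ to $t-1$ we have $h=0$, so $\sum_{x\ge1}f_x\le m/p+\eta H\le0.06H$. Hence
$$m(t)\ge V(t)/H\ge0.3T+(j-1)T/3-0.12jT\ge jT/6.$$

It remains to show that this mass is concentrated. Apply (7) from time $t_1$, and put $\varrho=\sqrt{2H/\theta}$. By Chebyshev's inequality and (6),
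$$\mathbb P(\Xi<H,\ |\Xi-v|>\varrho)\le\theta.$$
From the right side of (7), set aside the following parts.

| Part | Bound on its mass |
|---|---|
| The last term of (7) | $2\theta jT$ |
| Mass lying beyond $x_0$ at time $t_1$ | $3\theta T$ |
| Input outside windows | $2\theta jT$ |
| Input in windows $i$ with $2\le i\le\theta j$ | $3\theta jT$ |
| Other mass whose displacement differs from its mean by more than $\varrho$ | $7\theta jT$ |

These total at most $17\theta jT$.

What remains of the first term of (7) occupies at most $\omega H+2\varrho+2$ queues. At most $j$ later windows contribute. During window $i\ge2$, the induction hypothesis gives $Hp\ge20(i-1)T/6$. So the mean displacement $v(\tau+1,t)$ varies by at most $\gamma H/i$ as $\tau$ ranges over that window. For $i>\theta j$ this is at most $\gamma H/(\theta j)$.

Thus, apart from mass $17\theta jT$, the vector $q(t)$ is carried by at most
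$$\omega H+\gamma H/\theta+(2K+1)(2\varrho+2)\le3\omega H$$
queues. The last inequality holds because $H/K^2$ is large.

Use $\log(1+u)\le\sqrt u$ on these queues and $\log(1+u)\le u$ on the rest. The Cauchy–Schwarz inequality and $Hp\ge20m$ give
$$\Lambda\le\sqrt{\frac{3\omega m}{Hp}}+\frac{17\theta jT}{Hp}\le\sqrt\omega+6\theta=\frac\alpha2.$$
So $h=0$ by Lemma 2(b). ∎

### D. From One Level to the Next

For an amplifier of level $k$, take $B=E_{k-1}$, so that $M_*=E_k/R$. Height at most $M_*$ then implies $1+z\le E_k$.

**Proposition 2.** *Suppose the gates feeding an amplifier of level $k$ follow their programs, and its height is at most $M_*$ at the start of one of its cycles. Then that cycle contains a window as required in Section IV-C. The height is at most $M_*$ from the end of the cycle until the next one starts.*

*Proof.* Write $T=T_{k-1}$ and $T'=\ell KT$. By (3), $1+z$ is at most $T$ plus twice the time elapsed in the cycle. In particular $\zeta\le3T'/R$.

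*The gate stays shut.* Lemma 6 applies to feed $0$, since $M_*\le T/R\le\theta T$. Let $t_1$ be the end of its first window. Before $t_1$ we have $\zeta\le3T/R$. When $j\ge1$ of its windows are complete, $\zeta\le5jT/R$, while the chain has mass at least $jT/6$. So the gate is shut from $t_1$ to the end of block $1$.

Suppose the gate is shut from $t_1$ to the end of block $b$, where $1\le b\le\ell-g-1$. The chain that receives feed $b$ starts it with mass at most $\theta T$, for the following reasons.

- If this is its first feed in the cycle, apply Lemma 4 with $M=3T/R$.
- Otherwise it ended its previous feed with mass at most $7KT$, and $(g-2)KT$ slots have passed since. Apply Lemma 5(a) with $M=14KT$.

By Lemma 6, its mass is at least $KT/6\ge\mu+18UT'/R$ throughout block $b+1$. By induction, the gate is shut until the end of block $\ell-g$.

*The gate releases its backlog.* At that time all feeds have ended. The height is at most $14KT$, by (5) and Lemma 4. Lemma 5(b) brings it to $M_*$ within
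$$42000KT+12T'/U\le(g-1)KT$$
slots, that is, by the end of the cycle. It remains at most $M_*$ until the next cycle.

Let $t_*$ be the first time from the end of block $\ell-g$ at which the height is at most $20UT'/R$. Until $t_*$ the gate is still shut. By Lemma 5(b), the height is at most $M_*$ after a further
$$60000UT'/R+12T'/U\le\gamma T'$$
slots. Take as the window the slots of the cycle in $[t_*,t_*+\gamma T')$.

The excess output is at most $3T$ before $t_1$, at most $\eta T'$ between $t_1$ and $t_*$, and at most $T+2gKT$ after the window. The sum is at most $\theta T'$. ∎

### E. Mean Delay

The last ingredient is proved in the Appendix, where the term *ready* is defined.

**Lemma 7.** *The numbers $Y_0$ and $\Gamma'/\beta$, and a further number $Z\ge1$, can be chosen polynomial and independent of $\beta$ so that the following hold while slots are good.*

*(a) From any state $Q$, the clock is ready after at most $N^{CJ}(|Q|+1)$ slots without a blackout. It stays ready until a blackout occurs.*

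*(b) Suppose a blackout occurs in slot $\tau$ when the clock is ready, and no further blackout occurs. From slot $\tau+Y_0+2$ the clock uses the settings $0,1,2,\dots$ modulo $P$. Counting time from that slot, the sources follow their programs.*

*While the clock is ready, and throughout (b), the sources hold at most $Z\Gamma$ packets.*

*Proof of Theorem 1.* **Choice of $\beta$ and $\varepsilon$.** The quantities $J$ and $\sigma_{\max}/\beta$ are polynomial, and $J\ge g^n$. Each component has at most $\exp(\nu^C)$ modes. Its vertices are modes with some coordinates set to zero, and a facet is determined by at most $J$ vertices. So $\log|\mathcal L|$ is polynomial.

With $C_1$ a large integer constant, set
$$M_0=\Big\lceil\frac{K^nNJ|\mathcal L|}{1-\rho}\Big\rceil,\qquad L=M_0PN^{C_1J},\qquad\varepsilon=\frac1{100L}.$$
Then $\log L\le\nu^C\log\beta$. By the Poisson tail bound, a slot fails to be good with probability at most $2J\exp(-\beta\nu^{-C})$. We can therefore choose a polynomial $\beta$ for which $4L$ given slots are all good with probability at least $0.99$. This gives the stated bounds on $N$.

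If $\bar Q\ge M_0$, then (i) holds. Some route then has $\bar D_r\ge M_0/N$, which gives (ii) because $D_r^{SF}\le J|\mathcal L|/(1-\rho)$. So assume $\bar Q<M_0$.

**Starting the clock.** Let $\mathcal A_t$ be the event that $|Q(t)|\le4M_0$ and the trigger is empty. By Markov's inequality, the time average of $\mathbb P(|Q(t)|>4M_0)$ is eventually at most $1/4$. Blackouts have mean rate at most $\varepsilon$. So by (4), the time average of the probability that $|Q(t)|\le4M_0$ and the trigger is non-empty is at most $4M_0\varepsilon\le1/4$. Hence the time average of $\mathbb P(\mathcal A_t)$ is eventually at least $1/2$.

Let $\mathcal E_t\subset\mathcal A_t$ be the event that, in addition:

- slots $t,\dots,t+4L-1$ are good;
- exactly one trigger packet arrives in these slots, and it arrives in slot $t+L$;
- this packet is served before time $t+2L$.

Given $\mathcal A_t$ and the first two conditions, the clock is ready by time $t+L$. Each slot in which the packet waits is then a blackout with probability at least $1/N$. Therefore
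$$\mathbb P(\mathcal E_t)\ge0.99^2\,\varepsilon e^{-4\varepsilon L}\,\mathbb P(\mathcal A_t)\ge\tfrac\varepsilon2\,\mathbb P(\mathcal A_t).$$

**The network on $\mathcal E_t$.** Once the clock is ready, the sources have $z\le B_0:=Z\Gamma/\beta_0$. Put $B_k=(RC_0\sqrt H)^kB_0$, so that $B_n\le\nu^{Cn}\le P$.

Apply Lemma 5(b) to levels $1,\dots,n$ in turn. It brings the heights at level $k$ to at most $B_k/R$ and keeps them there. Each level takes at most $C(|Q|+B_n)$ slots, where $Q$ is the state at which it begins, and $|Q|$ grows by at most $2N$ per slot. For $C_1$ large, all this is complete by time $t+L$.

After the blackout, the clock starts at setting $0$. No gate has a cycle in the first $P/2$ slots, so the sources have $z\le E_0$ there. A second pass of Lemma 5(b) brings the heights at level $k$ to at most $E_k/R$. It takes at most $CnB_n\le P/2$ slots. From then on every gate follows its program, by Proposition 2 and induction on the level.

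Consider a cycle of the root. By (5), its gate has $z\ge T_n/3-2\gamma T_n\ge T_n/4$ when the window starts. Since $z$ starts the cycle below $T_n/8$ and grows by at most $2$ per slot, it is at least $T_n/8$ at $T_n/16$ or more times in the cycle.

Cycles cover at least a third of each period, and $[t+2L,t+4L)$ contains the cycles of at least $L/P$ periods. Thus, on $\mathcal E_t$,
$$\sum_{s=t+2L}^{t+4L-1}z(s)\ge\frac{LT_n}{384}.$$

**Averaging.** If $\mathcal E_t$ and $\mathcal E_{t'}$ both occur with $t<t'$, then $t'\ge t+3L$. So the intervals in the last display are disjoint. The long-run mean of $z$ at the root is therefore at least
$$\frac12\cdot\frac\varepsilon2\cdot\frac{LT_n}{384}=\frac{T_n}{153600}\ge2K^n.$$
The root's route consists of its gate alone and has arrival rate $2\beta$. Hence $\bar Q\ge K^n$, and $\bar D_r\ge K^n$ for this route.

Only facets of the root amplifier contribute to $D_r^{SF}$. Up to scaling, that polytope depends only on $K$ and $\rho$. So $D_r^{SF}\le c_K$, which proves (ii). ∎

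**Remark 2.** The trigger rate $\varepsilon$ is very small, but it has polynomially many digits and it does not enter the BackPressure bound. Every other arrival rate lies between $1$ and $N$.

**Remark 3.** The construction uses slotted time and schedules that serve many packets from one queue. It leaves open whether the Proportional Scheduler has polynomial delay on interference graphs, and in particular on the perfect graphs studied in [15]. It also leaves open whether $N^{c\log N}$ can be improved to $\exp(N^c)$.

## Appendix: Additional Proofs

### Proof of Proposition 1

Put $w_j=(Q_j-Q_{j_+})^+$. Under BackPressure, the drift of $\sum_jQ_j^2$ is at most
$$3J\sigma_{\max}^2+2\sum_ra_rQ_{j^r_1}-2\max_{s\in\mathcal S}\sum_js_jw_j,$$
where $j_1^r$ is the first queue of route $r$. The vector $(a_j+(1-\rho)/J)$ lies in $\langle\mathcal S\rangle$, and $\sum_{j\in r}w_j\ge Q_i$ for every $i\in r$. So the drift is at most $3J\sigma_{\max}^2-2(1-\rho)|Q|/J^2$. Summing over time gives the first bound.

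For the second, put $\tilde a_j=a_j+(1-\rho)/(2J)$ and $\rho'=(1+\rho)/2$, so that $\tilde a\in\rho'\langle\mathcal S\rangle$. Optimality gives $\sum Q_j\tilde a_j/\sigma_j\le\rho'|Q|$, where the sum is over queues with $Q_j\ge\sigma_{\max}$. By the Cauchy–Schwarz inequality,
$$\sum_jQ_j\sigma_j/\tilde a_j\ge(|Q|-2N)/\rho'.$$
The drift of $\sum_jQ_j^2/\tilde a_j$ is therefore at most $6N^2/(1-\rho)+8N-(1-\rho)|Q|$. Sum over time again. ∎

### Proof of Lemma 2

Write $O^*$ for a bound up to a factor $H^C$, with $C$ independent of $\Delta$. Write $x\approx x'$ if $|x-x'|=O^*(\Delta^c)$ for an absolute constant $c>0$. At the end we take $\Delta$ to be a negative power of $H$ so small that all these errors are below $\eta/4$.

*Step 1: convexity and rounding.* Put $\xi=(h,u)$, $b=1+h$ and $s_x(\xi)=b+u_x$. The Hessian of $I$ is the quadratic form
$$\frac1{Hb}\sum_x\Big(\frac b{s_x}\,ds_x-db\Big)^2+2\alpha\,(db)^2.$$
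So $I$ is convex. By (2), on $\{I\le\lambda\}$ it is $O^*(1)$-Lipschitz and strongly convex with modulus $1/O^*(1)$. Its minimum is $I(0)=0$.

We need the following rounding property. Suppose $I(\xi)\le\min(\lambda,v+\epsilon)$, with $v\ge0$ and $\Delta\le\epsilon\le1$. Then some grid point $\xi''$ has $I(\xi'')\le v$ and $|\xi''-\xi|=O^*(\epsilon^{1/4})$. Indeed, rounding $(1-\sqrt\epsilon)\xi$ down works unless $I(\xi)=O^*(\sqrt\epsilon)$. In that case $\xi''=0$ works, by strong convexity.

*Step 2: a continuous problem.* Let $\bar\sigma_x\ge1$ be the mean schedule at a chain queue, and let $\bar\sigma_0\in[1,1+U]$ be that at the gate. Each is measured in units of its own $\beta_k$. By Lemma 1, the mode used maximizes a linear function with weights
$$y_x=(1+q_x)/\bar\sigma_x,\qquad y_0=\zeta/\bar\sigma_0.$$
Truncation affects only queues whose weight is $O^*(1)$. So it changes the contribution of any chain, or of the gate, by $O^*(1)$.

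Maximize the same linear function, without truncation, over all non-negative real solutions of (1). Let $(w,\xi^1,\dots,\xi^g)$ be a maximizer, and let $Hp_i$ be the multiplier of constraint $i$. All weights are positive. The Kuhn–Tucker conditions therefore give, for each chain,
$$p>0,\qquad I(\xi)=\lambda(1-w/U),\qquad y_xs_x=pu_x,\tag{10}$$
$$\frac1H\sum_x\log(1+u_x/b)\le\alpha(1+2h),\quad\text{with equality if }h>0.\tag{11}$$
For the gate they give
$$Uy_0\le\lambda H\sum_ip_i,\quad\text{with equality if }w>0.\tag{12}$$
By strong convexity, every $\xi'$ with $I(\xi')\le\lambda$ satisfies
$$y\cdot\big(s(\xi)-s(\xi')\big)\ge Hp\big(I(\xi)-I(\xi')\big)+p\,|\xi-\xi'|^2/O^*(1).\tag{13}$$

*Step 3: the mode used is close to this maximizer.* Suppose $p_*=\max_ip_i\ge1/\Delta$, and let $(w',\xi'^1,\dots,\xi'^g)$ be the mode used. All weights are $O^*(p_*)$, by (10) and (12). By the rounding property, the mode falls short of the continuous optimum by $O^*(p_*\Delta^{1/4})$.

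By (10), (12) and (13), this shortfall is at least
$$\sum_ip_i\Big\{H\big[\lambda(1-w'/U)-I(\xi'^i)\big]+|\xi^i-\xi'^i|^2/O^*(1)\Big\}.$$
Every term is non-negative. For an index with $p_i=p_*$, we obtain $\xi'^i\approx\xi^i$ and $I(\xi'^i)\approx\lambda(1-w'/U)$. Hence $w'\approx w$.

Now take any chain with $p\ge1/\Delta$. Since $w'\approx w$, there is a grid point $\xi''\approx\xi$ that is feasible with $w'$. Substituting it for $\xi'$ cannot improve the mode used. So the left side of (13) is at most $p\,O^*(\Delta^c)$. Also $I(\xi)-I(\xi')\ge-\lambda|w-w'|/U$. Therefore $\xi'\approx\xi$.

This holds for every mode that can be used. If $1+q_x$ exceeds every service that can be offered to queue $x$, it follows that $\bar\sigma_x\approx s_x$. Then (10) gives $u_x\approx q_x/p$. Otherwise $q_x$ and $y_x$ are $O^*(1)$, and both $u_x$ and $q_x/p$ are $\approx0$. So in all cases
$$u_x\approx q_x/p,\qquad f_x\approx\min(q_x,\,h+q_x/p).$$
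These conclusions apply whenever $m\ge\mu=\Delta^{-2}$, because $p\ge\max_xy_x\ge m/O^*(1)$.

*Step 4: the stated bounds.* Let $\bar u=H^{-1}\sum_xu_x\approx m/(Hp)$. The definition of $I$ and (11) give
$$I\le\bar u\le I+\alpha b^2\le3\lambda+\alpha\le4\lambda.$$
Hence $Hp\ge20m$.

If $w\le U/2$, then $\bar u\ge\lambda/2$ and so $Hp\le300m$. If $w>U/2$, equality in (12) shows that $y_0$ is large, so $z\ge U$. Then $\bar\sigma_0\approx1+w$, and (12) gives $Hp\le200\zeta$.

Suppose the gate is shut. Its heaviest chain has $\lambda Hp\ge m/5>U\zeta\ge Uy_0$. So $w=0$ by (12). This completes (a) and proves the first part of (c).

If $h>0$, then (11) gives $H^{-1}\sum_x\log(1+u_x)>\alpha$. If $h<4$, then (11) and $\log(1+u)\le b\log(1+u/b)$ bound the same average by $45\alpha$. This average is $\approx\Lambda$, which proves (b).

Finally, suppose $\zeta\ge\mu+6\sum_im_i$. By (12), $\lambda H\sum_ip_i\ge\zeta/2$, so $p_*\ge1/\Delta$. If $w\le U/2$, we would have
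$$\lambda H\sum_ip_i\le3\sum_im_i+g\lambda H/\Delta<\zeta/2,$$
a contradiction. So $w>U/2$, and the gate's excess service $\min(z,w')$ is at least $U/3$. ∎

### Proof of Lemma 7

Measure ring routes and sources in units of $\Gamma$, and the command route in units of $\Gamma'$. Call reservoirs and sources *stores*.

*Step 1: the command route at rest.* Without blackouts, every queue on the command route is offered at least $1.2$, while a batch is at most $1.01$. So these queues clear one after another, until each holds a single batch.

In that state, the command queues give no forced mode a positive gain over a normal mode. For the truncated scheduler their contribution is zero. For the plain scheduler it is at most
$$1.01\cdot\tfrac{0.4}{1.8}-0.99\cdot\tfrac{0.6}{1.8}<0.$$
The contribution remains non-positive if $c_1$ is empty or $c_{Y+1}$ holds two batches. In all these states, every mode empties the command queues. By Lemma 1(b), a setting is then used whenever every other setting has negative gain over it.

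*Step 2: becoming ready.* Define $X$ for each ring route as in Lemma 3(b), with $c=2$. Let $\Phi$ be the maximum of these values and of twice the content of each store.

Suppose $\Phi\ge2G$. The taps hold at most $d(\Phi+2G)\le2d\Phi$ in total. There are two cases.

- Some store holds at least $\Phi/4$. This exceeds its flush service. Compared with flush, any other setting at least halves its service and so loses $\Phi/8$. No store gains, and the taps gain at most $2\kappa d\Phi=\Phi/10$. So flush is used. Every store then either shrinks or is left with one batch.
- No store holds $\Phi/4$. In the next slot, twice the largest store is at most $\Phi/2+3$.

In both cases Lemma 3(b) shows that $\Phi$ falls by at least $1/\Gamma$. It never rises by more than $3$ in a slot.

Call the clock *ready* if each queue of the command route holds one batch and $\Phi\le2G+3$. We have shown that readiness is reached and preserved. It is reached in at most $J+1$ stages. Each lasts at most $C(|Q|+1)$ slots, where $Q$ is the state at which it begins. Since $|Q|$ grows by at most $2N$ per slot, (a) follows.

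*Step 3: choice of $Y_0$, $Z$ and $\Gamma'$.* Suppose $\Phi\le2G+3$ and flush is used repeatedly. Each store shrinks by at least $\beta_0/\Gamma$ per slot until it holds one batch. Each ring route holds at most $4G+3$ throughout. A tap that receives single batches shrinks by at least $2$ per slot until it too holds one batch.

So there is a polynomial $Y_0$, independent of $\beta$, such that every store and tap holds one batch after $Y_0$ flush slots. Put
$$Z=(d+g^n)(4G+3+2Y),\qquad\Gamma'=10(8F+2U+2)Z\Gamma.$$
Within $Y$ slots of a time with $\Phi\le2G+3$, the stores and taps hold at most $Z$. The services offered by two settings differ by a factor of at most $8F+2U+2$. So during these slots, stores and taps contribute at most $0.1\Gamma'$ to any gain.

*Step 4: the blackout forces the modes.* After a blackout in slot $\tau$, queue $c_1$ is empty at time $\tau+1$. Steps 1 and 2 still apply in slots $\tau$ and $\tau+1$.

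We claim that at time $\tau+1+x$, for $1\le x\le Y$, queue $c_x$ holds two batches, queue $c_{x+1}$ is empty if it exists, and every other command queue holds one batch. This is true for $x=1$.

Given the claim for $x$, compare any other mode with forced mode $x$. For the plain scheduler, the command queues contribute at most
$$-1.98\cdot\tfrac{0.4}{2.2}+1.01\cdot\tfrac{0.4}{1.8}<-0.13.$$
For the truncated scheduler they contribute at most $1.8-1.98=-0.18$. By Step 3 the total gain is negative, so forced mode $x$ is used. It empties all the command queues, which gives the claim for $x+1$.

The clock therefore uses flush $Y_0$ times, followed by the settings $0,\dots,G+2F-1$.

*Step 5: the clock keeps time.* Suppose that settings $0,\dots,t-1$ have been used since the flush.

Each source started with $z\le2$. In the first $(1-\gamma)T_0$ slots of a cycle its excess output is zero, and $z$ stays below $3T_0$. In the remaining $\gamma T_0$ slots it returns to $z\le2$, because $(U-2)\gamma\ge3$. Outside cycles it stays there. So the sources have followed their programs, and together they hold at most $1/(2+2U)$.

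Reservoir $(r,i)$ serves $1/2$ in each of the $2F-2$ slots before a slot congruent to $i$. In that slot it releases $F\pm\kappa/2$, except that a release before slot $2F-2$ may be smaller. In all other slots it serves one batch. Each release travels along the taps together with the larger service $F+\kappa$, so every tap is emptied in every slot.

Thus, for $t\ge G+2F$, tap $x$ of route $(r,i)$ holds $F\pm\kappa/2$ if $i\equiv t-x\pmod r$, and at most $1.01$ otherwise.

Compare another setting with setting $t$. Take a modulus $r$ on which they differ, and a position $x$. The tap holding the release is offered $F-\kappa$ instead of $F+\kappa$. At most one other tap with this modulus and position is offered more.

- For the plain scheduler, the first tap loses at least $1.9\kappa$ and the second gains at most $\kappa$.
- For the truncated scheduler, the first loses at least $\kappa/2$ and the second gains nothing.

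Every other setting differs from $t$ on at least one modulus. So the taps contribute at most
$$-\kappa G/2=-(16F^2d+2).$$
The reservoirs gain at most $16F^2d$, and the sources gain at most $1$. The total is negative, so setting $t$ is used, by Step 1. Induction on $t$ proves (b). ∎
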